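# A Short Proof of the Dominance of Bias-Corrected Diagonal Discriminant Scores

Claude

*Autonomous unpublished manuscript*

**Summary.** Huang, Tong, and Zhao (2010) proved that removing the bias from the scores of diagonal discriminant analysis lowers their quadratic risk. Their proof evaluates a variance and a logarithmic mixed moment in closed form. In this article, we prove the same theorem, under the same sample size conditions, without evaluating either quantity. The argument consists of one integration by parts and the bound $E(R^2)\geq 1$ for a random variable $R$ with mean one. We also shorten the proof of their result on prediction accuracy, and show that the independence of the features cannot be dropped from the dominance theorem for the quadratic score.

**Key words:** Bias correction; Chi-square identity; Diagonal discriminant analysis; Dominance; Quadratic loss.

## 1. Introduction

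When features outnumber training samples, the sample covariance matrix cannot be inverted, and a common remedy in classification is to keep only its diagonal. This gives diagonal linear and diagonal quadratic discriminant analysis (DLDA and DQDA). Such rules have both empirical support (Dudoit, Fridlyand, and Speed, 2002) and theoretical support (Bickel and Levina, 2004), but their plug-in scores carry a bias that accumulates over the features.

Corrections for plug-in scores were studied in low dimensions by Moran and Murphy (1979). Huang, Tong, and Zhao (2010) introduced the corrected diagonal rules BLDA and BQDA, and their main theorem states that the corrected scores have smaller mean squared error than the plug-in scores. Bias correction has since been developed for block-diagonal rules (Pang, Tong, and Ng, 2013), regularized rules (Zhou et al., 2017; Wang and Jiang, 2018), and non-Gaussian populations (Aoshima and Yata, 2019).

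The difficulty in the dominance theorem lies in the quadratic score. The correction shrinks the distance term, but that term is negatively correlated with the log-variance term, so the shrinkage might increase the variance of their sum. Huang et al. (2010) excluded this by direct calculation, and theirs is the simplest earlier proof that we know. They found the exact variance of the distance term, used the log-gamma distribution to evaluate $E(\hat\sigma^{-2}\ln\hat\sigma^2)$, deduced the covariance of the two terms, and checked the signs of the resulting rational functions of the sample size.

In this article, we replace these four steps with the chi-square identity, which turns the logarithm into its derivative. The identity itself is classical. It is a version of Stein's integration by parts method (Efron and Morris, 1976; Stein, 1981), and it is a standard tool for risk comparisons, for instance in estimating normal precisions (Tsukuma and Kubokawa, 2007). Our contribution is its application to the present problem. We derive the identity, as well as the unbiasedness of the corrected scores, so that the proof uses no result from Huang et al. (2010).

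Section 2 sets up the model and the scores. Section 3 states the dominance theorem and outlines the argument, and Section 4 treats prediction accuracy. Section 5 discusses the hypotheses. The proofs are given in the appendices.

## 2. Diagonal Discriminant Scores

For $k=1,\ldots,K$, take $n_k$ training observations from $MVN(\boldsymbol\mu_k,\Sigma_k)$, all independent, where $\Sigma_k=\mathrm{diag}(\sigma_{k1}^2,\ldots,\sigma_{kp}^2)$ is positive definite. Write $n=\sum_k n_k$, and let $\hat\mu_{ki}$ and $\hat\sigma_{ki}^2$ be the sample mean and the unbiased sample variance of feature $i$ in class $k$. The prior probabilities $\pi_k$ and the point $\boldsymbol y$ to be classified are fixed, and expectations are taken over the training data. This is the setting of the proof in Huang et al. (2010).

The true quadratic score and its DQDA estimate are

$$d_k^Q=\sum_{i=1}^p\left\{\frac{(y_i-\mu_{ki})^2}{\sigma_{ki}^2}+\ln\sigma_{ki}^2\right\}-2\ln\pi_k,\qquad \hat d_k^Q=\hat L_{k1}+\hat L_{k2}-2\ln\pi_k,$$

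where $\hat L_{k1}=\sum_i(y_i-\hat\mu_{ki})^2/\hat\sigma_{ki}^2$ and $\hat L_{k2}=\sum_i\ln\hat\sigma_{ki}^2$.

For the linear rule, the classes share the variances $\sigma_{ki}^2=\sigma_i^2$, which are estimated by $\hat\sigma_i^2=\sum_k(n_k-1)\hat\sigma_{ki}^2/(n-K)$. The true linear score and its DLDA estimate are

$$d_k^L=\sum_{i=1}^p\frac{(y_i-\mu_{ki})^2}{\sigma_i^2}-2\ln\pi_k,\qquad \hat d_k^L=\hat L_k-2\ln\pi_k,$$

where $\hat L_k=\sum_i(y_i-\hat\mu_{ki})^2/\hat\sigma_i^2$.

## 3. Dominance of the Bias-Corrected Scores

With $\Psi=\Gamma'/\Gamma$, the BQDA and BLDA scores are

$$\tilde d_k^Q=\frac{n_k-3}{n_k-1}\hat L_{k1}-\frac p{n_k}+\hat L_{k2}-p\left\{\Psi\left(\frac{n_k-1}2\right)-\ln\left(\frac{n_k-1}2\right)\right\}-2\ln\pi_k,$$

$$\tilde d_k^L=\frac{n-K-2}{n-K}\hat L_k-\frac p{n_k}-2\ln\pi_k.$$

THEOREM 1 (Huang et al., 2010). *For every $p\geq1$, every $\boldsymbol y$, and all values of the means and variances,*

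*(i) $E(\tilde d_k^Q-d_k^Q)^2<E(\hat d_k^Q-d_k^Q)^2$ if $n_k>5$; and*

*(ii) $E(\tilde d_k^L-d_k^L)^2<E(\hat d_k^L-d_k^L)^2$ if $n>K+4$.*

Appendix A contains the proof. In part (ii), the correction removes the bias and multiplies the random part of the score by a factor below one, so the variance falls as well. In part (i), we write the plug-in error as the corrected error plus $\hat d_k^Q-\tilde d_k^Q$ and expand the square. It then suffices to show that the cross term is nonnegative, one feature at a time. Integration by parts bounds this term from below by an expression involving only the mean and variance of a squared normal variable.

## 4. Prediction Accuracy

The second result of Huang et al. (2010) concerns two classes with $n_1<n_2$, equal priors, and independent features with known unit variances. Here $\boldsymbol y$ is a random test observation. Let

$$\hat D=\sum_{i=1}^p\{(y_i-\hat\mu_{1i})^2-(y_i-\hat\mu_{2i})^2\},\qquad U=p\left(\frac1{n_1}-\frac1{n_2}\right),\qquad \delta=\sum_{i=1}^p(\mu_{1i}-\mu_{2i})^2.$$

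DLDA selects class 1 when $\hat D<0$, and BLDA does so when $\hat D<U$. The correction therefore changes the sum of the two per-class accuracies by

$$Pr_\Delta=Pr(0<\hat D<U\mid\text{class }1)-Pr(0<\hat D<U\mid\text{class }2).$$

For $p\to\infty$, Huang et al. evaluate this quantity under the normal approximations $N(U-\delta,\tau_1^2)$ and $N(U+\delta,\tau_2^2)$ to the two laws of $\hat D$, where

$$\tau_1^2=4\delta\left(1+\frac1{n_2}\right)+c,\qquad \tau_2^2=4\delta\left(1+\frac1{n_1}\right)+c,\qquad c=2p\sum_{k=1}^2\frac{2n_k+1}{n_k^2}.$$

THEOREM 2 (Huang et al., 2010). *If $0<\delta\leq2p$, the value of $Pr_\Delta$ under these two normal laws is positive.*

This is the inequality that their proof establishes. Like that proof, ours concerns the normal approximations and not the exact probabilities at finite $p$. Appendix B keeps their idea of comparing the standard normal probabilities of two intervals. Locating the intervals by their midpoints, instead of their endpoints, removes the division into cases and both auxiliary lemmas.

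## 5. Discussion

The proof of Theorem 1 explains its sample size conditions. Both say that the variance estimates have more than four degrees of freedom, which is what the integration by parts requires. The conditions cannot be relaxed: with three or four degrees of freedom, the reciprocal of a sample variance has infinite second moment, and both risks are infinite.

One may also ask whether Theorem 1 holds for correlated features, with the same diagonal scores as targets. Part (ii) does, because its proof does not use independence across features. Part (i) does not, and Appendix C gives a counterexample with $p=2$. That example is not needed for either theorem.

## Appendix A

### *Proof of Theorem 1*

Let $W\sim\chi^2_\nu$ with $\nu>4$, and put $R=(\nu-2)/W$. The density $f(w)\propto w^{\nu/2-1}e^{-w/2}$ satisfies $(\nu-2)f(w)/w=f(w)+2f'(w)$. Integration by parts gives the chi-square identity

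$$E\{Rg(W)\}=E\{g(W)\}-2E\{g'(W)\} \tag{A1}$$

for every linear combination $g$ of $1$, $1/w$, and $\ln w$. The integrals converge and the boundary terms vanish because $\nu>4$. Taking $g=1$ gives $E(R)=1$, and hence $1\leq E(R^2)<\infty$.

(i) Take $\nu=n_k-1$, and drop the indices $k$ and $Q$ from the scores. Define

$$Z_i=\frac{(y_i-\hat\mu_{ki})^2}{\sigma_{ki}^2},\qquad W_i=\frac{\nu\hat\sigma_{ki}^2}{\sigma_{ki}^2}\sim\chi^2_\nu,\qquad R_i=\frac{\nu-2}{W_i}.$$

The $2p$ variables $Z_i,W_i$ are independent. Each $Z_i$ is the square of a normal variable with variance $1/n_k$ and squared mean $\lambda_i=(y_i-\mu_{ki})^2/\sigma_{ki}^2$. Its mean is thus $m_i=\lambda_i+1/n_k$, and

$$\mathrm{var}(Z_i)=\frac{4\lambda_i}{n_k}+\frac2{n_k^2}\geq\frac{2m_i}{n_k},\qquad 1-m_i\leq\frac\nu{n_k}. \tag{A2}$$

Since $E(\ln W_i)=\Psi(\nu/2)+\ln2$, the definitions of the scores give

$$\tilde d-d=\sum_{i=1}^p e_i,\qquad \hat d-\tilde d=\frac2{\nu-2}\sum_{i=1}^pZ_iR_i+\text{constant},$$

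where the errors $e_i=Z_iR_i-m_i+\ln W_i-E(\ln W_i)$ have mean zero and finite variance. By independence across features,

$$E(\hat d-d)^2-E(\tilde d-d)^2=E(\hat d-\tilde d)^2+\frac4{\nu-2}\sum_{i=1}^pE(Z_iR_ie_i). \tag{A3}$$

The first term on the right is positive, as $\hat d-\tilde d$ is not constant. It remains to show that $E(Z_iR_ie_i)\geq0$.

Fix $i$ and omit it from the notation. Given $Z$, the error $e$ is a function of $W$ with mean $Z-m$ and derivative $(R-ZR^2)/(\nu-2)$. By (A1),

$$E(Re\mid Z)=Z-m+\frac2{\nu-2}\{ZE(R^2)-1\}. \tag{A4}$$

Multiply by $(\nu-2)Z$ and take expectations. Using $E(R^2)\geq1$ and then (A2), we obtain

$$\begin{aligned}(\nu-2)E(ZRe)&\geq(\nu-2)\,\mathrm{var}(Z)+2\{E(Z^2)-m\}\\&=\nu\,\mathrm{var}(Z)-2m(1-m)\\&\geq\frac{2m\nu}{n_k}-\frac{2m\nu}{n_k}=0.\end{aligned}$$

This proves (i).

(ii) Take $\nu=n-K$, and define $Z_i,W_i,R_i,m_i$ as above with $\sigma_i^2$ and $\hat\sigma_i^2$ in place of $\sigma_{ki}^2$ and $\hat\sigma_{ki}^2$. Again $W_i\sim\chi^2_\nu$ is independent of $Z_i$, so $\tilde d_k^L-d_k^L=\sum_i(Z_iR_i-m_i)$ has mean zero and finite positive variance. Since $\tilde d_k^L=(1-2/\nu)\hat d_k^L+\text{constant}$,

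$$E(\tilde d_k^L-d_k^L)^2=(1-2/\nu)^2\,\mathrm{var}(\hat d_k^L)<\mathrm{var}(\hat d_k^L)\leq E(\hat d_k^L-d_k^L)^2.\qquad\square$$

## Appendix B

### *Proof of Theorem 2*

After standardization, the two terms of $Pr_\Delta$ are the $N(0,1)$ probabilities of intervals with lengths $U/\tau_1$ and $U/\tau_2$ and midpoints $(\delta-U/2)/\tau_1$ and $-(\delta+U/2)/\tau_2$. Such a probability increases when the interval is lengthened about its midpoint, and when the midpoint moves toward zero.

The first interval is longer, because $\tau_2^2-\tau_1^2=4\delta U/p>0$. Its midpoint is also closer to zero, because

$$\left(\delta+\frac U2\right)^2\tau_1^2-\left(\delta-\frac U2\right)^2\tau_2^2=2\delta U\left\{\tau_1^2-\frac2p\left(\delta-\frac U2\right)^2\right\},$$

and the bounds $\delta\leq2p$ and $U<p/n_1$ give

$$\frac2p\left(\delta-\frac U2\right)^2\leq\frac{2\delta^2}p+\frac{U^2}{2p}<4\delta+c<\tau_1^2.$$

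Hence $Pr_\Delta>0$. $\square$

## Appendix C

### *Failure of Theorem 1(i) for Correlated Features*

Let $p=2$ and $\boldsymbol y=(1/2,-1/2)^T$, and let the two features in class $k$ have zero means, unit variances, and correlation $\rho$. We use the notation of Appendix A(i).

First take $\rho=1$, so that the features share one sample mean $\hat\mu$ and one variable $W$. Put $Z=(Z_1+Z_2)/2=1/4+\hat\mu^2$, which has mean $m=1/4+1/n_k$ and variance $2/n_k^2$. With $e=ZR-m+\ln W-E(\ln W)$, we have $\tilde d-d=2e$ and $\hat d-\tilde d=2G$, where

$$G=\frac{2ZR}{\nu-2}+\frac1{n_k}+\Psi(\nu/2)-\ln(\nu/2).$$

Equation (A4) still holds, since $Z$ is independent of $W$. Therefore

$$E(\hat d-d)^2-E(\tilde d-d)^2=4E(G^2)+\frac{16}{(\nu-2)^2}\left\{(\nu-2)\,\mathrm{var}(Z)+2E(Z^2R^2)-2m\right\}.$$

Let $n_k\to\infty$. Then $E(R^2)=(\nu-2)/(\nu-4)\to1$, so $ZR\to1/4$ in mean square. The expansion $\Psi(x)-\ln x=-1/(2x)+O(x^{-2})$ then gives $n_kG\to1/2$ in mean square. Thus $n_k^2$ times the risk difference tends to $1+16(1/8-1/2)=-5$. Fix $n_k>5$ large enough that the difference is negative.

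For $\rho<1$, generate the two features of each observation as $\xi$ and $\rho\xi+(1-\rho^2)^{1/2}\eta$, with $\xi$ and $\eta$ independent standard normal variables. As $\rho\uparrow1$, the contribution of the second feature to either score converges almost surely. Its law is square integrable and does not depend on $\rho$, so by uniform integrability it also converges in mean square. Both risks are therefore continuous at $\rho=1$, and the plug-in score has strictly smaller risk for all $\rho<1$ sufficiently close to one. $\square$
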